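\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\sffamily Mirror Flows with Several Time Warps:\\
Escape to Infinity and a Sharp Rate for\\ Polynomial Weight Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

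\begin{document}
\maketitle

\begin{abstract}
Gradient flow on one weight-normalized neuron is a mirror flow up to a
state-dependent change of time. Vega, Molinari, Rosasco and Villa deduced that,
for a convex loss with minimizers whose initial sublevel set avoids the singular
point, the trajectory converges and the loss gap is at most an explicit constant
over $t$. In a layer, each neuron has its own change of time. We determine how
far the two guarantees deteriorate under the corresponding assumptions. For
standard weight normalization, the weights are $O(\sqrt{\log t})$ and the gap is
$O(\log t/t)$. With at least five neurons in dimension at least twelve, both
orders are attained. A single convex loss with minimizers and Lipschitz gradient
drives five neurons to infinity like $\sqrt{\log t}$, from an open set of initial
weights. For each large horizon $T$, some loss in a fixed class has a gap of
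order $\log T/T$. We also treat polynomial and exponential normalization.
Finally, for a smooth time-warped mirror flow in dimension at least two with
coercive Bregman divergences, convergence survives the addition of one ordinary
and one exponentially parameterized coordinate if and only if the time warp is
constant.
\end{abstract}

\section{Introduction}

Let $\cL$ be a convex loss in a variable $\beta$, and suppose that it is
minimized by gradient flow on parameters $\theta$ with $\beta=q(\theta)$. For
several reparameterizations $q$, the induced dynamics are
\begin{equation}\label{eq:gmf}
\nabla^2F(\beta)\,\dot\beta=-G(\beta)\nabla\cL(\beta),
\end{equation}
with a mirror function $F$ and a positive scalar time warp $G$
\cite{azulay,vega}. The Bregman divergence $D_F(z,\beta(t))$ from any minimizer
$z$ is then non-increasing, whatever $G$ is. Vega, Molinari, Rosasco and Villa
\cite{vega} built a convergence theory on this fact, allowing $F$ to be singular
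at a point. They assume that the divergence is coercive and that the initial loss
is below the loss at the singular point. They prove that $\beta(t)$ converges to
a minimizer and that
\begin{equation}\label{eq:old}
\cL(\beta(t))-\cL^*\le \frac{D_F(z,\beta_0)}{G_{\min}\,t},
\end{equation}
where $G_{\min}>0$ is a lower bound for $G$ along the trajectory
\cite[Theorems 2.5 and 2.6]{vega}.

Their examples have one output, and they leave the matrix case for future work.
The simplest matrix model applies one of their reparameterizations to each row.

\begin{example}[Weight-normalized layer]\label{ex:wn}
A layer with $k$ neurons has rows
\[
\beta_j=h(\alpha_j)\frac{w_j}{\|w_j\|}\in\R^p,\qquad j=1,\dots,k.
\]
Standard weight normalization \cite{salimans} is $h(\alpha)=\alpha$. As in
\cite{vega}, we consider $h(\alpha)=\alpha^L$ with $L\ge1$ and $\alpha>0$, and
$h(\alpha)=e^{\alpha/\kappa}$ with $\kappa>0$. Gradient flow on $(\alpha,w)$
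conserves each $\|w_j\|$, which we fix at an arbitrary value $\gamma>0$. With
$u_j=\beta_j/\|\beta_j\|$, the chain rule gives
\begin{equation}\label{eq:wn}
\dot\beta_j=-\Big[h'(\alpha_j)^2u_ju_j^\top
+\frac{h(\alpha_j)^2}{\gamma^2}(\Id-u_ju_j^\top)\Big]\nabla_j\cL(\beta).
\end{equation}
By \cite[Theorem 4.3 and Section 5]{vega}, the bracket equals
$G(\beta_j)[\nabla^2F(\beta_j)]^{-1}$. Here $F(\beta_j)=f(\|\beta_j\|)$ for a
smooth $f$ with $f',f''>0$ on $(0,\infty)$, and
$G(\beta_j)=\|\beta_j\|f'(\|\beta_j\|)/\gamma^2$.
\end{example}

Every row of \eqref{eq:wn} thus has the form \eqref{eq:gmf}, but the factors
$G(\beta_j)$ differ from row to row. This leads to two questions.
\begin{itemize}
\item If all rows stay away from their singular points, must the trajectory
converge, or at least remain bounded?
\item Is there a bound like \eqref{eq:old}? If not, what is the worst-case rate?
\end{itemize}
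We answer them for convex losses with minimizers whose initial sublevel set is at
a positive distance from the singular set (Assumption~\ref{ass}).
\begin{itemize}
\item For $h(\alpha)=\alpha^L$, we prove that
$\|\beta(t)\|=O((\log t)^{L/2})$ and that the loss gap is $O(\log t/t)$
(Theorem~\ref{thm:upper}).

\item Both orders are sharp if $p\ge12$ and $k\ge7$, and $k\ge5$ suffices when
$L=1$. For one loss and an open set of initial points $\beta_0$, five rows grow
like $(\log t)^{L/2}$ and their directions have no limit
(Theorem~\ref{thm:escape}). The worst gap at time $T$ over a fixed class of
losses is of order $\log T/T$, the loss being allowed to depend on $T$
(Theorem~\ref{thm:rate}).

\item For exponential normalization, the rate $O(1/t)$ persists. However, with
$p\ge2$ and $k\ge3$, the weights can grow like a power of $t$
(Theorem~\ref{thm:exp}).

\item Every nonconstant time warp can cause such an escape. Append one ordinary
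and one exponentially parameterized coordinate to a smooth flow \eqref{eq:gmf} in
dimension at least two with coercive Bregman divergences. The new flow converges
for all losses as above if and only if $G$ is constant
(Theorem~\ref{thm:dichotomy}).
\end{itemize}

Section~\ref{sec:general} gives a criterion for a prescribed curve to attract the
flow of a convex loss, and characterizes constant time warps.
Section~\ref{sec:wn} treats weight normalization, and
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in
the appendices.

\subsection{Related work}

\noindent\textbf{Mirror flows and time warps.}
Alvarez, Bolte and Brahic \cite{alvarez} characterize Hessian metrics by the
existence of a particular family of Lyapunov functions. Li et al.\ \cite{li} show
that commuting parameterizations induce mirror flows. Time warping is due to
Azulay et al.\ \cite{azulay}, who note that the technique cannot be used globally
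when different neurons need different warps. Our examples show that in this
situation convergence itself can fail.

\medskip\noindent\textbf{Weight normalization.}
Wu et al.\ \cite{wu} and Chou, Rauhut and Ward \cite{chou} analyze least squares
with one normalized vector, and \cite{vega} covers general convex losses for one
vector. Morwani and Ramaswamy \cite{morwani} consider standard and exponential
normalization of many neurons, with classification losses whose infimum is not
attained. We know of no earlier unbounded weight-normalized trajectory for a
convex loss with minimizers and a nonsingular initial sublevel set, and of no
earlier lower bound above $1/t$ in that setting.

\medskip\noindent\textbf{Counterexamples to convergence.}
In the matrix completion example of Razin and Cohen \cite{razin}, norms diverge
because the sign of a determinant separates the trajectory from all solutions. In
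our examples, the trajectory and the minimizers share a convex set of regular
points. Bolte and Pauwels \cite{bolte} obtain a bounded nonconvergent mirror flow
by designing the mirror function near the boundary of its domain. Here the model
is given, and only the loss and the initialization are designed.

\medskip\noindent\textbf{Prescribed trajectories.}
Euclidean gradient trajectories of convex functions satisfy a half-space
condition \cite{manselli}. Durand-Cartagena and Lemenant \cite{durand} prove a
converse for sufficiently smooth bounded curves, by letting the loss decay
rapidly along the curve. We borrow this idea. Our version treats unbounded curves
in a variable metric, makes them attracting, and controls the speed.

\section{Flows with several time warps}\label{sec:general}

Let $\Omega=\Omega_1\times\dots\times\Omega_k\subset\R^m$ be a product of open
sets. On $\Omega_j$, let $K_j=G_j[\nabla^2F_j]^{-1}$, where $F_j$ and $G_j$ are
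smooth, $G_j>0$, and $\nabla^2F_j$ is positive definite. We study
\begin{equation}\label{eq:flow}
\dot\beta=-K(\beta)\nabla\cL(\beta),\quad\beta(0)=\beta_0,\qquad
K(\beta)=\operatorname{Diag}\big(K_1(\beta_1),\dots,K_k(\beta_k)\big).
\end{equation}
In Example~\ref{ex:wn}, $\Omega_j=\R^p\setminus\{0\}$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item\label{A1} The loss $\cL\colon\R^m\to\R$ is convex, has a locally Lipschitz
gradient, and attains its minimum $\cL^*$.
\item\label{A2} For some $r>0$, the set $\{\cL\le\cL(\beta_0)\}$ is at distance
at least $r$ from $\R^m\setminus\Omega$.
\end{enumerate}
\end{assumption}

\begin{remark}
If $\Omega=\R^m\setminus\{b\}$, then \ref{A2} is equivalent to the condition
$\cL(\beta_0)<\cL(b)$ of \cite{vega}. Since the loss does not increase along
\eqref{eq:flow}, \ref{A2} keeps the trajectory and all minimizers away from the
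singular set.
\end{remark}

\subsection{Attracting curves}

Let $x\colon[s_0,\infty)\to\Omega$ be a smooth curve with $s_0\ge1$ and $x'\ne0$.
For the flow to follow $x$, the negative gradient must point along
\[
n(s)=\frac{K(x(s))^{-1}x'(s)}{\scal{K(x(s))^{-1}x'(s)}{x'(s)}}.
\]
Convexity then confines the minimizers and the rest of the curve to the
half-space through $x(s)$ with inner normal $n(s)$. We need a quantitative form
of this condition. Write $\phi(s,\sigma)=\scal{n(s)}{x(\sigma)-x(s)}$.

\begin{definition}\label{def:guide}
The curve $x$ is \emph{admissible for $z\in\Omega$} if there are $r>0$ and
$B\ge4$ such that, for all $s,\sigma\ge s_0$:
\begin{enumerate}[label=E\arabic*]
\item\label{E1} $\phi(s,\sigma)\ge-B$, and
$\phi(s,\sigma)\ge\min\{\sigma-s,1/B\}$ if $\sigma\ge s-1/B$;
\item\label{E2} $\phi(s,\sigma)\ge e^{-Bs}\|x(\sigma)-x(s)\|$ if $\sigma\ge Bs$;
\item\label{E3} $\scal{n(s)}{z-x(s)}\ge1/B$;
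\item\label{E4} $z$ and the curve lie in a closed convex set $\mathcal C$ at
distance at least $3r$ from $\R^m\setminus\Omega$;
\item\label{E5} $\|x(s)\|$, $\|x'(s)\|^{\pm1}$ and $\|x''(s)\|$ are at most
$e^{Bs}$, and so are the norms of $K$, $K^{-1}$ and $DK$ on the closed ball of
radius $r$ about $x(s)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:curve}
Let $x$ be admissible for $z$. There exist a convex loss $\cL\ge0$ with globally
Lipschitz gradient and $\cL(z)=0$, a nonempty open set $U\subset\Omega$, and
$A>0$ with the following properties. For every $\beta_0\in U$,
Assumption~\ref{ass} holds and \eqref{eq:flow} has a unique solution on
$[0,\infty)$. Moreover, there is a continuous increasing function $s(t)$, with
$s(t)\asymp\log t$ as $t\to\infty$, such that
\[
\|\beta(t)-x(s(t))\|\to0,\qquad
A^{-1}e^{-As(t)}\le\cL(\beta(t))\le e^{-As(t)}.
\]
\end{theorem}

We prove this in Subsection~\ref{pf:curve}. With a single block, \ref{E3} says
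that $D_F(z,x(s))$ decreases, so coercivity excludes unbounded admissible curves.
With several blocks, it says only that
\[
\sum_j\frac1{G_j(x_j)}\,\frac{d}{ds}D_{F_j}(z_j,x_j)<0.
\]
This inequality can hold along a closed loop (Lemma~\ref{lem:cycle}).

\subsection{Characterization of constant time warps}

Let $F\colon\R^p\to\R$ be strictly convex. Suppose that, on $\R^p\setminus\{0\}$,
$F$ and $G$ are smooth, $G>0$, and $\nabla^2F$ is positive definite. Add a
coordinate $\beta_2\in\R$ that is trained directly, and a coordinate
$\beta_3=e^\alpha>0$ that is trained through $\alpha$. The resulting instance of
\eqref{eq:flow} is
\begin{equation}\label{eq:aug}
\nabla^2F(\beta_1)\dot\beta_1=-G(\beta_1)\nabla_1\cL,\qquad
\dot\beta_2=-\partial_2\cL,\qquad
\dot\beta_3=-\beta_3^2\,\partial_3\cL.
\end{equation}
The added blocks are unwarped mirror flows, for $\beta_2^2/2$ and $-\log\beta_3$.

\begin{theorem}\label{thm:dichotomy}
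Let $p\ge2$, and let $D_F(z_1,\cdot)$ be coercive for every $z_1\in\R^p$.
\begin{enumerate}[(i)]
\item If $G$ is constant, then under Assumption~\ref{ass} the solution of
\eqref{eq:aug} is global and converges to a minimizer.
\item If $G$ is not constant, there exist a loss with Lipschitz gradient and a
nonempty open set of initial points for which Assumption~\ref{ass} holds,
$\beta_1(t)$ is bounded and has no limit, and $\log\beta_3(t)\asymp\log t$.
\end{enumerate}
\end{theorem}

The proof is in Subsection~\ref{pf:dichotomy}.

\begin{remark}[Fully connected linear networks]
The balanced network of depth two has $F(\beta_1)=\frac23\|\beta_1\|^{3/2}$ and
$G(\beta_1)=\|\beta_1\|^{1/2}$ \cite[Section 3]{vega}, so (ii) applies to it.
The unwarped flow with the same $F$ satisfies (i). Before the two coordinates are
added, these flows trace the same curves for every loss.
\end{remark}

\section{Application to weight normalization}\label{sec:wn}

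We return to the layer \eqref{eq:wn}, with no added coordinates. Set
$\Delta(t)=\cL(\beta(t))-\cL^*$, and let $V=\|(\dot\alpha,\dot w)\|$. Then
\begin{equation}\label{eq:energy}
-\dot\Delta=V^2=\scal{\nabla\cL}{K\nabla\cL},\qquad
\Big(\int_t^{t+T}V\Big)^2\le T\Delta(t).
\end{equation}
Under Assumption~\ref{ass}, the parameters therefore stay bounded on bounded time
intervals, with $\|w_j\|=\gamma$ and $\|\beta_j\|\ge r$. Hence the solution is
unique and global.

\subsection{Polynomial weight normalization}

One inequality controls both the weights and the loss.

\begin{theorem}\label{thm:upper}
Let $h(\alpha)=\alpha^L$ with $L\ge1$, let Assumption~\ref{ass} hold, and set
$\mu=\min\{L^2r^{2-2/L},\,r^2/\gamma^2\}$. For every minimizer $z$ and $t\ge0$,
\begin{equation}\label{eq:upper}
\frac{\|\alpha(t)\|^2}{L}+(1+t)\Delta(t)\le
\frac{\|\alpha(0)\|^2}{L}+\Delta(0)+\frac{\|z\|^2}{\mu}\log(1+t).
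\end{equation}
\end{theorem}

\begin{proof}
Along the trajectory $K\succeq\mu\Id$, so $\|\nabla\cL\|\le V/\sqrt\mu$. Also,
$\alpha_j\dot\alpha_j=-L\scal{\nabla_j\cL}{\beta_j}$. Convexity and Young's
inequality give
\[
\frac{d}{dt}\frac{\|\alpha\|^2}{L}=-2\scal{\nabla\cL}{\beta}
\le-2\Delta-2\scal{\nabla\cL}{z}
\le-2\Delta+(1+t)V^2+\frac{\|z\|^2}{\mu(1+t)}.
\]
Add $\frac{d}{dt}[(1+t)\Delta]=\Delta-(1+t)V^2$ and integrate.
\end{proof}

Our main results show that each term on the left of \eqref{eq:upper} can be of
order $\log t$.

\begin{theorem}\label{thm:escape}
Let $h(\alpha)=\alpha^L$, $\gamma>0$ and $p\ge12$. Suppose that $L=1$ and
$k\ge5$, or that $L>1$ and $k\ge7$. There exist a convex loss with Lipschitz
gradient and a nonempty open set $U\subset(\R^p)^k$ such that, for every
$\beta_0\in U$, Assumption~\ref{ass} holds and the solution of \eqref{eq:wn}
satisfies
\[
\|\beta_j(t)\|\asymp(\log t)^{L/2}\quad\text{as }t\to\infty,\qquad j=1,\dots,5.
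\]
None of the five directions $\beta_j(t)/\|\beta_j(t)\|$ converges.
\end{theorem}

The proof is in Subsection~\ref{pf:escape}. The five gains $\alpha_j$ oscillate
about a common value that increases slowly. The directions move so that the
half-space determined by $n$ curves them all to one side, up to a small error.
This error matters only when the directions nearly return to an earlier position.
Irrational frequencies postpone each return until the gains have grown enough to
absorb it.

For the rate, let $\mathcal F(\beta_0,z,r,M)$ be the class of convex losses that
have an $M$-Lipschitz gradient, are minimized at $z$, and satisfy \ref{A2} for
the given $\beta_0$ and $r$.

\begin{theorem}\label{thm:rate}
For $L,\gamma,p,k$ as in Theorem~\ref{thm:escape}, there exist $\beta_0,z,r,M$
such that
\[
\sup_{\cL\in\mathcal F(\beta_0,z,r,M)}\big[\cL(\beta(T))-\cL^*\big]
\asymp\frac{\log T}{T}\qquad\text{as }T\to\infty.
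\]
\end{theorem}

The proof is in Subsection~\ref{pf:rate}. For $k=1$, the same supremum is
$O(1/T)$ by \eqref{eq:old}. Thus no choice of constant depending on
$(\beta_0,z,r,M)$ and the model extends \eqref{eq:old} to these layers.

\begin{remark}
These theorems concern the general convex losses of \cite{vega}. For least
squares, $\Delta\le C\|\nabla\cL\|^2$. Under \ref{A2}, \eqref{eq:energy} then
gives exponential decay and a trajectory of finite length.
\end{remark}

\subsection{Exponential weight normalization}

\begin{theorem}\label{thm:exp}
Let $h(\alpha)=e^{\alpha/\kappa}$, with $\kappa,\gamma>0$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass}, for every minimizer $z$ and $t>0$,
\[
\Delta(t)\le\frac{C_z}{t},\qquad
C_z=\max\{\kappa,\gamma\}^2\sum_{j=1}^k\Big(1+\frac{\|z_j\|}{r}\Big)^2.
\]
Moreover, $\log\|\beta(t)\|=O(\log t)$.
\item If $p\ge2$ and $k\ge3$, there exist a loss with Lipschitz gradient and a
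nonempty open set of initial points for which Assumption~\ref{ass} holds,
$\beta_1(t)$ is bounded and has no limit, and $\log\|\beta_3(t)\|\asymp\log t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $K_j^{-1}\preceq\max\{\kappa,\gamma\}^2\|\beta_j\|^{-2}\Id$. Convexity
and the Cauchy--Schwarz inequality give
$\Delta^2\le\scal{\nabla\cL}{\beta-z}^2\le C_zV^2=-C_z\dot\Delta$. Hence
$\Delta\le C_z/t$. By \eqref{eq:energy}, $\alpha$ moves by at most $\sqrt{C_z}$
on each interval $[t,2t]$, which proves (i). For (ii), apply
Lemma~\ref{lem:ray} below to the first three rows; the warp in
Example~\ref{ex:wn} has a nonzero gradient everywhere. Keep any other rows fixed
at nonzero values, both in the curve and in $z$, and apply
Theorem~\ref{thm:curve}.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

A single time warp changes only the speed of a mirror flow. Separate warps on
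separate blocks can destroy boundedness, even away from all singularities. For
polynomial weight normalization with enough neurons and inputs, the worst-case
growth has order $(\log t)^{L/2}$ and the worst-case gap has order $\log t/t$.

We have not determined the smallest $k$ and $p$ for which escape is possible. We
also leave open whether one fixed loss can have
$\limsup_{t\to\infty}t\Delta(t)=\infty$, and whether a product consisting only of
balanced linear networks can escape under Assumption~\ref{ass}.

\appendix

\section{Preliminaries}

We write $D_F(z,\beta)=F(z)-F(\beta)-\scal{\nabla F(\beta)}{z-\beta}$. The
notation $a\asymp b$ means that $a/b$ eventually lies between two positive
constants. The letters $c$ and $C$ denote positive constants that may change from
line to line. On $\T^5=(\R/2\pi\mathbb Z)^5$ we use the distance
\[
d(\vartheta,\hat\vartheta)^2=\sum_{l=0}^4|e^{\ii\vartheta_l}-e^{\ii\hat\vartheta_l}|^2.
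\]

\begin{lemma}[Moreau envelope; see {\cite[Chapters 12 and 16]{bauschke}}]\label{lem:moreau}
Let $\Phi$ be proper, convex and lower semicontinuous on $\R^m$. Then
$\Phi_1(y)=\min_x\{\Phi(x)+\frac12\|x-y\|^2\}$ is convex and has a $1$-Lipschitz
gradient. If $\eta\in\partial\Phi(x)$, then
$\Phi_1(x+\eta)=\Phi(x)+\frac12\|\eta\|^2$ and $\nabla\Phi_1(x+\eta)=\eta$.
\end{lemma}

The next estimate goes back to Perron \cite{perron}.

\begin{lemma}\label{lem:dioph}
Let $\omega=(2^{l/5})_{l=0}^4$. For every $\tau_0>0$ there is $c>0$ such that
$d(0,\tau\omega)\ge c\tau^{-1/4}$ for all $\tau\ge\tau_0$.
\end{lemma}

\begin{proof}
Put $d=d(0,\tau\omega)$ and $\rho=2^{1/5}$. Let $k_l$ be an integer nearest to
$\tau\rho^l/(2\pi)$, so that $|k_l-\tau\rho^l/(2\pi)|\le d$. If all $k_l$ vanish,
then $d\ge\tau_0/(2\pi)$. Otherwise $\sum_lk_l\rho^{4-l}$ is a nonzero algebraic
integer of modulus at most $C\tau$. Its images under the other four embeddings of
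$\mathbb Q(\rho)$ are $\sum_lk_l(\rho\zeta)^{4-l}$, where $\zeta^5=1\ne\zeta$.
They have modulus at most $Cd$, because $\sum_l\rho^l(\rho\zeta)^{4-l}=0$. The
product of the five numbers is a nonzero integer, so $1\le C\tau d^4$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:curve}}\label{pf:curve}

Call a quantity \emph{tame} if its norm is at most $e^{Cs}$, with $C$ independent
of $s$ and of the parameter $A$ chosen below. Since $s\ge1$, constants are tame,
and so are sums and products of tame quantities. By \ref{E5}, $n$ and $n'$ are
tame, as are the positive number $\scal{K(x)n}{x'}$ and its reciprocal.

\medskip\noindent\textbf{Perturbing the normal.}
Let $\varrho(s)=e^{-B_1s}$, and define
\[
\cV_s=\{v:\ \scal{v}{x'(s)}=1,\ \|v-n(s)\|\le\varrho(s)\}.
\]
We fix $B_1$ so large that, for $v\in\cV_s$ and $\tau=\sigma-s$,
\begin{equation}\label{eq:pert}
\scal{v}{x(\sigma)-x(s)}\ge
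\begin{cases}
-B-1,&\tau\le-1/B,\\
\tau-\tau^2,&|\tau|\le1/B,\\
1/(2B),&\tau\ge1/B.
\end{cases}
\end{equation}
To see that this is possible, compare the left side with $\phi(s,\sigma)$ and use
\ref{E1}. If $|\tau|\le1/B$, the difference is at most $\varrho\tau^2$ times a
tame factor, since $v-n\perp x'$. For all $\sigma\le Bs$, it is at most $\varrho$
times a tame factor. If $\sigma\ge Bs$, it is at most
$\varrho e^{Bs}\phi(s,\sigma)$ by \ref{E2}. After increasing $B_1$, we also have
\begin{equation}\label{eq:pert2}
\scal{v}{z-x}\ge\frac1{2B},\qquad
\scal{K(x)v}{x'}\ge\frac12\scal{K(x)n}{x'}.
\end{equation}

For all large $A$, \eqref{eq:pert} implies
\begin{equation}\label{eq:support}
\scal{v}{x(\sigma)-x(s)}\ge\frac{1-e^{-A\tau}}{A}\qquad(s,\sigma\ge s_0).
\end{equation}
Indeed, the right side is at most $1/A$. It tends to $-\infty$ uniformly on
$\tau\le-1/B$ as $A\to\infty$. It is at most $\tau-\tau^2$ on $|\tau|\le1/4$ when
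$A\ge4$, as follows by comparing derivatives.

\medskip\noindent\textbf{The loss.}
Take $A\ge2B$ large, put $g(s)=e^{-As}$, and define the convex lower
semicontinuous function
\[
\Phi(y)=\max\Big\{0,\ \sup_{s\ge s_0,\ v\in\cV_s}
g(s)\Big(\frac1A-\scal{v}{y-x(s)}\Big)\Big\}.
\]
By \eqref{eq:pert2}, $\Phi(z)=0$. By \eqref{eq:support}, each affine function in
the supremum is at most $g(\sigma)/A$ at $x(\sigma)$, with equality when
$s=\sigma$. Hence $\Phi(x(s))=g(s)/A$ and $-g(s)v\in\partial\Phi(x(s))$ for all
$v\in\cV_s$.

Let $\mathcal C_r$ be the closed $r$-neighborhood of $\mathcal C$, and set
\[
\cL=\Phi_1+2r^{-2}\operatorname{dist}(\cdot,\mathcal C_r)^2.
\]
This loss is convex and nonnegative, has a Lipschitz gradient, and vanishes at
$z$. For large $A$, each point $y(s,v)=x(s)-g(s)v$ with $v\in\cV_s$ lies within
$\min\{r,e^{-As/2}\}$ of $x(s)$. Lemma~\ref{lem:moreau} gives
\begin{equation}\label{eq:jets}
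\nabla\cL(y(s,v))=-gv,\qquad
\cL(y(s,v))=\frac gA+\frac{g^2\|v\|^2}{2}\in\Big[\frac gA,\,g\Big].
\end{equation}
These values are less than $1$, whereas $\cL\ge2$ at distance $2r$ or more from
$\mathcal C$. Thus \ref{A2} holds for every initial point $y(s,v)$.

\medskip\noindent\textbf{The trajectories.}
On the manifold $\{(s,v):\scal{v}{x'(s)}=1\}$, consider the system
\begin{equation}\label{eq:sv}
\dot s=g\nu,\qquad \dot v=\nu(x'+Agv)-K(y)v,\qquad
\nu=\frac{\scal{K(y)v}{x'}}{\|x'\|^2+Ag+g\scal{v}{x''}},
\end{equation}
where $y=y(s,v)$. The choice of $\nu$ makes the vector field tangent to the
manifold. We have $(1+A)g\le e^{-As/2}$, and $K(y)-K(x)$ is $g$ times a tame
matrix. By \eqref{eq:pert2}, for large $A$ and $v\in\cV_s$, the number $\nu$ is
positive and $\nu^{\pm1}$ are tame. Therefore, for large $A$,
\begin{equation}\label{eq:speed}
e^{-2As}\le\dot s\le e^{-As/2}.
\end{equation}

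Suppose that $\|v-n\|=\varrho$. Since $v-n\perp x'$ and $K(x)n$ is parallel to
$x'$,
\begin{align*}
\frac12\frac{d}{dt}\big(\|v-n\|^2-\varrho^2\big)
&=-\scal{v-n}{K(x)(v-n)}+\scal{v-n}{Ag\nu v+(K(x)-K(y))v}\\
&\quad-g\nu\big(\scal{v-n}{n'}+\varrho\varrho'\big).
\end{align*}
The first term is at most $-e^{-(B+2B_1)s}$. The others are $e^{-As/2}$ times
tame quantities. The derivative is thus negative for large $A$, and the region
$\{v\in\cV_s\}$ is forward invariant. By \eqref{eq:speed}, solutions in this
region are global and satisfy $s(t)\asymp\log t$. Finally, \eqref{eq:jets} and
\eqref{eq:sv} give
\[
\dot y=(x'+Agv)\dot s-g\dot v=gK(y)v=-K(y)\nabla\cL(y).
\]
The right side is locally Lipschitz, so $y(s(t),v(t))$ is the unique solution of
\eqref{eq:flow} from its initial point.

\medskip\noindent\textbf{The open set.}
The point $y=y(s,v)$ determines $x(s)=y-\nabla\cL(y)$. The curve $x$ is injective
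by \ref{E1}, so $y$ determines $(s,v)$. The pairs with $s>s_0$,
$\scal{v}{x'}=1$ and $\|v-n\|<\varrho$ form an $m$-dimensional manifold. By
invariance of domain, their image $U$ is open. \qed

\begin{remark}\label{rem:check}
We will check admissibility using $\tilde n=K(x)^{-1}x'$ and
$\tilde\phi(s,\sigma)=\scal{\tilde n(s)}{x(\sigma)-x(s)}$. In our examples,
$\scal{\tilde n}{x'}$ lies between two positive constants. Since a convex
function lies above its tangent, \ref{E1} then holds for all large $B$ provided
that, for some $\tau_0>0$:
\begin{enumerate}[(a)]
\item $\tilde\phi(s,\cdot)$ is convex on $|\sigma-s|\le\tau_0$;
\item $\tilde\phi(s,\sigma)\ge c$ for $\sigma\ge s+\tau_0$;
\item $\tilde\phi$ is bounded below.
\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{thm:dichotomy}}\label{pf:dichotomy}

We first construct a loop in two blocks. The idea of cycling a differential form
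that is not closed is familiar from thermodynamics \cite{cara}.

\begin{lemma}\label{lem:cycle}
Let $\bar\beta_1\in\Omega_1$ and $\bar\beta_2\in\Omega_2$ be nonzero. Suppose
that the first block has dimension at least two and that
$\nabla G_1(\bar\beta_1)\ne0$. There exist a smooth $2\pi$-periodic curve
$\xi=(\xi_1,\xi_2)$ in $\Omega_1\times\Omega_2$, with $\xi_1$ nonconstant, and a
vector $\zeta=(\zeta_1,\zeta_2)$ such that
\[
\sum_{j=1}^2\scal{K_j(\xi_j(s))^{-1}\xi_j'(s)}{\zeta_j}=1\qquad\text{for all }s.
\]
Moreover, $\xi_j(s)$ and $\bar\beta_j+R\zeta_j$, for $R\ge0$, lie in the
half-space $\{\scal{\cdot}{\bar\beta_j}\ge\|\bar\beta_j\|^2/2\}$.
\end{lemma}

\begin{proof}
Choose $\zeta_1$ so that $\scal{\zeta_1}{\bar\beta_1}\ge0$ and the vectors
$\nabla^2F_1(\bar\beta_1)\zeta_1$ and $\nabla G_1(\bar\beta_1)$ are linearly
independent. The form
$\scal{K_1^{-1}d\beta_1}{\zeta_1}=G_1^{-1}d\scal{\nabla F_1}{\zeta_1}$ has
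exterior derivative $d(1/G_1)\wedge d\scal{\nabla F_1}{\zeta_1}$, which is
nonzero at $\bar\beta_1$. By Stokes' theorem, there are arbitrarily small
oriented circles $\xi_1$ about $\bar\beta_1$ for which
$\pi_1(s)=\scal{K_1(\xi_1)^{-1}\xi_1'}{\zeta_1}$ has a positive mean
$\bar\pi_1$.

The function $\chi(s)=\int_0^s(\bar\pi_1-\pi_1)$ is periodic, and it tends to
zero uniformly with the radius of the circle. Put $\zeta_2=\bar\beta_2$, and let
$\Gamma$ solve $\Gamma'=K_2(\Gamma)\zeta_2/\|\zeta_2\|^2$ near $0$, with
$\Gamma(0)=\bar\beta_2$. For a small circle, $\xi_2=\Gamma\circ\chi$ is well
defined, both curves lie in the stated half-spaces, and the sum equals
$\pi_1+\chi'=\bar\pi_1$. Divide $\zeta$ by $\bar\pi_1$.
\end{proof}

\begin{lemma}\label{lem:ray}
Consider either \eqref{eq:aug} or three exponentially normalized rows. Let $\xi$
be given by Lemma~\ref{lem:cycle}, and let $\bar u\in\Omega_3$ be a unit vector.
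For large $P$, the curve $x(s)=(\xi(s),e^{Ps}\bar u)$, $s\ge1$, is admissible for
some $z$.
\end{lemma}

\begin{proof}
In both cases $K_3(\rho\bar u)\bar u=\rho^2\bar u/\kappa^2$ for $\rho>0$, with
$\kappa=1$ for \eqref{eq:aug}. Thus $\tilde n_3=\kappa^2Pe^{-Ps}\bar u$, and
$\scal{\tilde n}{x'}$ is $\kappa^2P^2$ plus a bounded nonnegative function. With
$\tau=\sigma-s$,
\[
\tilde\phi(s,\sigma)=\kappa^2P(e^{P\tau}-1)
+\sum_{j=1}^2\scal{\tilde n_j(s)}{\xi_j(\sigma)-\xi_j(s)}.
\]
The sum and its second derivative in $\sigma$ are bounded independently of $P$.
So $\tilde\phi$ is bounded below. For large $P$, it is convex on $\tau\ge-1/P$
and at least $e^{P\tau}$ on $\tau\ge1/P$. This gives \ref{E1} by
Remark~\ref{rem:check}. It also gives \ref{E2}, since
$\|x(\sigma)-x(s)\|\le Ce^{P\sigma}$ for $\sigma\ge s$.

For $z=(\bar\beta_1+R\zeta_1,\ \bar\beta_2+R\zeta_2,\ \bar u)$, we have
$\scal{\tilde n}{z-x}\ge R-C-\kappa^2P$. Hence \ref{E3} holds for large $R$. For
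\ref{E4}, take the product of the two half-spaces of Lemma~\ref{lem:cycle} with
$\{\scal{\cdot}{\bar u}\ge1\}$. Condition \ref{E5} follows from the periodicity
of $\xi$ and the formula for $K_3$.
\end{proof}

If $G$ is not constant, then $\nabla G$ is nonzero somewhere on the connected set
$\R^p\setminus\{0\}$. Lemma~\ref{lem:ray} and Theorem~\ref{thm:curve} now prove
part (ii) of Theorem~\ref{thm:dichotomy}.

Part (i) is the classical argument \cite{alvarez,vega}. For a minimizer $z$, set
\[
E_z(\beta)=\frac{D_F(z_1,\beta_1)}{G}+\frac{(\beta_2-z_2)^2}{2}
+\frac{z_3}{\beta_3}-1-\log\frac{z_3}{\beta_3}.
\]
Then $\frac{d}{dt}E_z(\beta)=\scal{\nabla\cL}{z-\beta}\le-(\cL(\beta)-\cL^*)$.
Coercivity and \ref{A2} confine the solution to a compact subset of $\Omega$. It
is therefore global, and $\cL(\beta(t))\to\cL^*$. Take $z$ to be a cluster point.
By monotonicity $E_z(\beta(t))\to0$, and strict convexity shows that there is no
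other cluster point. \qed

\subsection{Proof of Theorem \ref{thm:escape}}\label{pf:escape}

Let $\psi(\varphi)=-\sin\varphi-\frac12\sin2\varphi$. For $\vartheta\in\T^5$ and
$j=1,\dots,5$, put
\[
\varphi_j=\vartheta_0+2\pi j/5,\qquad
\psi_j(\vartheta)=\psi(\varphi_j),\qquad
\psi_j'(\vartheta)=\psi'(\varphi_j).
\]
The average over the five angles $\varphi_j$ of a trigonometric polynomial of
degree at most four equals its mean on the circle. In particular,
\begin{equation}\label{eq:sums}
\sum_j\psi_j=\sum_j\psi_j'=\sum_j\psi_j\psi_j'=0,\qquad\sum_j(\psi_j')^2=5.
\end{equation}

\begin{lemma}\label{lem:directions}
There exist $c_0>0$ and smooth maps $u_1,\dots,u_5$ from $\T^5$ to the unit
sphere of $\R^{12}$ such that
\begin{equation}\label{eq:directions}
\sum_{j=1}^5\psi_j'(\vartheta)\,
\scal{u_j(\vartheta)}{u_j(\hat\vartheta)-u_j(\vartheta)}
\ge c_0\,d(\vartheta,\hat\vartheta)^2\qquad(\vartheta,\hat\vartheta\in\T^5).
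\end{equation}
The first coordinate of $u_j$ is at least $1/2$, and another coordinate is a
nonzero multiple of $\cos\varphi_j$.
\end{lemma}

\begin{proof}
Define $y_j\colon\T^5\to\mathbb C\times\R\times\mathbb C^4\simeq\R^{11}$ by
\[
y_j(\vartheta)=\Big(e^{\ii\varphi_j}+e^{2\ii\varphi_j},\ \ 2\cos\varphi_j,\ \
\big(\tfrac12e^{\ii\vartheta_l}(1+e^{\ii\varphi_j})\big)_{l=1}^4\Big).
\]
Write $\delta=\hat\vartheta-\vartheta$, $X_l=e^{\ii\delta_l}-1$ and
$Z_l=e^{\ii(\delta_l+\delta_0)}-1$ for $l=0,\dots,4$. Then
$d^2=\sum_l|X_l|^2$ and $\|y_j(\hat\vartheta)-y_j(\vartheta)\|^2=Q(\varphi_j)$,
where
\[
Q(\varphi)=|X_0+e^{\ii\varphi}Z_0|^2+4\big(\re(e^{\ii\varphi}X_0)\big)^2
+\frac14\sum_{l=1}^4|X_l+e^{\ii\varphi}Z_l|^2.
\]
The product $-\psi'Q=(\cos\varphi+\cos2\varphi)Q$ has degree at most four.
Computing its mean gives
\[
-\frac15\sum_j\psi_j'Q(\varphi_j)
=\re(Z_0\bar X_0)+\re(X_0^2)+\frac14\sum_{l=1}^4\re(Z_l\bar X_l).
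\]
We have $Z_0\bar X_0=|X_0|^2(1+e^{\ii\delta_0})$ and
$X_0^2=-|X_0|^2e^{\ii\delta_0}$, so the first two terms add up to $|X_0|^2$.
Since $|Z_l-X_l|=|X_0|$, we also have
$\re(Z_l\bar X_l)\ge\frac12(|X_l|^2-|X_0|^2)$. Therefore
$-\sum_j\psi_j'Q(\varphi_j)\ge5d^2/8$.

Set $u_j=\big(\sqrt{1-\varepsilon^2\|y_j\|^2},\ \varepsilon y_j\big)$. Uniformly
in $\vartheta$ and $\hat\vartheta$,
\[
-2\scal{u_j(\vartheta)}{u_j(\hat\vartheta)-u_j(\vartheta)}
=\|u_j(\hat\vartheta)-u_j(\vartheta)\|^2
=\varepsilon^2Q(\varphi_j)+O(\varepsilon^4d^2).
\]
The left side of \eqref{eq:directions} is thus at least
$(5\varepsilon^2/16-C\varepsilon^4)d^2$. Fix $\varepsilon>0$ small.
\end{proof}

\noindent\textbf{The curve.}
Let $\omega$ be as in Lemma~\ref{lem:dioph}, and evaluate functions on $\T^5$ at
$\vartheta=s\omega$. Primes denote derivatives in $s$; this agrees with the
notation $\psi_j'$ because $\omega_0=1$. For $s\ge s_0$, set
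\begin{equation}\label{eq:curve}
a(s)=\sqrt{2Ps},\qquad\alpha_j=a+\psi_j,\qquad x_j=\alpha_j^Lu_j,
\qquad j=1,\dots,5.
\end{equation}
We choose $P$ below and then take $s_0$ large. If $L>1$, let rows six and seven
follow the periodic curve $\xi$ of Lemma~\ref{lem:cycle}. Any remaining rows are
fixed at nonzero values, both in $x$ and in $z$. If $p>12$, pad the $u_j$ with
zeros.

By \eqref{eq:wn}, for $j\le5$,
\[
\tilde n_j=\frac{\alpha_j'}{L\alpha_j^{L-1}}u_j+\frac{\gamma^2}{\alpha_j^L}u_j',
\qquad\alpha_j'=\psi_j'+\frac Pa.
\]
From \eqref{eq:sums} we obtain
\begin{equation}\label{eq:pairings}
\sum_{j\le5}\scal{\tilde n_j}{x_j}=\frac1L\sum_{j\le5}\alpha_j\alpha_j'=\frac{5P}{L},
\qquad
\sum_{j\le5}\scal{\tilde n_j}{x_j'}
=\sum_{j\le5}\big((\alpha_j')^2+\gamma^2\|u_j'\|^2\big)\in[5,C].
\end{equation}
Thus $\scal{\tilde n}{x'}$ lies between two positive constants, and
Remark~\ref{rem:check} applies. We also note that
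\begin{equation}\label{eq:N}
N:=La^{L-1}(\tilde n_j)_{j\le5}=(\psi_j'u_j)_{j\le5}+O(1/a).
\end{equation}

\medskip\noindent\textbf{Nearby points.}
For $|\sigma-s|\le1$ and $j\le5$, we have
$x_j''(\sigma)=a(s)^L\big(u_j''(\sigma)+O(1/a(s))\big)$. The periodic rows
contribute a bounded term to $\partial_\sigma^2\tilde\phi$. Hence
\[
\partial_\sigma^2\tilde\phi(s,\sigma)
=\frac{a(s)}{L}\sum_{j\le5}\psi_j'(s)\scal{u_j(s)}{u_j''(\sigma)}+O(1).
\]
Expanding \eqref{eq:directions} to second order shows that the sum is at least
$2c_0$ at $\sigma=s$. By uniform continuity, it is at least $c_0$ for
$|\sigma-s|\le\tau_0$, with $\tau_0\in(0,1]$ independent of $s_0$. Condition (a)
follows for large $s_0$.

\medskip\noindent\textbf{Distant points.}
Define $Y(\eta,\vartheta)=\big((1+\eta\psi_j(\vartheta))^Lu_j(\vartheta)\big)_{j\le5}$,
a smooth map on $[0,1/4]\times\T^5$. The first five rows of $x$ are
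$a^LY(1/a,\vartheta)$. Write
\[
\hat a=a(\sigma),\qquad\hat\vartheta=\sigma\omega,\qquad
d=d(\vartheta,\hat\vartheta),\qquad\lambda=a/\hat a=\sqrt{s/\sigma}.
\]
By \eqref{eq:pairings}, the contribution $\tilde\phi_5$ of these rows to
$\tilde\phi$ satisfies
\begin{equation}\label{eq:split}
L\lambda^L\tilde\phi_5
=a\scal{N}{Y(1/\hat a,\hat\vartheta)-Y(1/a,\vartheta)}+5P(1-\lambda^L).
\end{equation}
We change the two arguments of $Y$ separately. For large $s_0$ we have
$\|N\|\le\sqrt5+1$, so
\[
a\scal{N}{Y(1/\hat a,\hat\vartheta)-Y(1/a,\hat\vartheta)}\ge-C_1|1-\lambda|,
\]
where $C_1$ does not depend on $P$. We now fix $P$ by $5P=C_1+1$. Next,
$Y(\eta,\cdot)-(u_j)_{j\le5}$ is $O(\eta)$-Lipschitz. Together with
\eqref{eq:directions} and \eqref{eq:N}, this gives
\[
a\scal{N}{Y(1/a,\hat\vartheta)-Y(1/a,\vartheta)}\ge c_0ad^2-Cd.
\]
The periodic rows are smooth functions of $\vartheta_0$, so they contribute at
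least $-Cd$ to $\tilde\phi$.

If $\sigma\le s$, then $\lambda\ge1$. Dividing \eqref{eq:split} by $L\lambda^L$
shows that $\tilde\phi\ge-C$. If $\sigma\ge s$, then
$1-\lambda^L\ge1-\lambda\ge0$, and the same estimates give
\begin{equation}\label{eq:key}
L\lambda^L\tilde\phi(s,\sigma)\ge c_0ad^2-Cd+(1-\lambda).
\end{equation}
There are two cases.
\begin{itemize}
\item If $\tau_0\le\sigma-s\le s$, Lemma~\ref{lem:dioph} gives
$d\ge cs^{-1/4}$. Since $a=\sqrt{2Ps}$, the product $ad^2$ is bounded below by a
positive constant, and $c_0ad\ge2C$ for large $s_0$.
\item If $\sigma\ge2s$, then $1-\lambda\ge1-2^{-1/2}$. Also,
$c_0ad^2-Cd\ge-C^2/(4c_0a)$, which tends to zero as $s_0\to\infty$.
\end{itemize}
In both cases the right side of \eqref{eq:key} is at least a positive constant.
Consequently
\[
\tilde\phi(s,\sigma)\ge c(\sigma/s)^{L/2}\qquad(\sigma\ge s+\tau_0).
\]
With (a) and the bound for $\sigma\le s$, this proves (b) and (c), and hence
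\ref{E1}. It also proves \ref{E2}, since
$\|x(\sigma)-x(s)\|\le C\sigma^{L/2}$ for $\sigma\ge s$.

\medskip\noindent\textbf{The minimizer.}
Let $\bar u_j$ be the mean of $u_j$ over $\T^5$. Averaging
\eqref{eq:directions} over $\hat\vartheta$ and using $\sum_j\psi_j'=0$ gives
$\sum_j\psi_j'\scal{u_j}{\bar u_j}\ge10c_0$.

If $L=1$, take $z_j=R\bar u_j$ for $j\le5$. By \eqref{eq:pairings} and
\eqref{eq:N}, $\scal{\tilde n}{z-x}\ge5c_0R-5P$ for large $s_0$. If $L>1$, take
$z_j=\bar u_j$ for $j\le5$. In rows six and seven take the points
$\bar\beta_1+R\zeta_1$ and $\bar\beta_2+R\zeta_2$ of Lemma~\ref{lem:cycle}. Since
$\tilde n$ and $\scal{\tilde n}{x}$ are bounded,
$\scal{\tilde n}{z-x}\ge R-C$. In both cases \ref{E3} holds for large $R$.

For $j\le5$, the first coordinates of $x_j$ and $z_j$ are at least $1/2$. Each
other row also stays in a closed half-space that avoids the origin. This gives
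\ref{E4}. All quantities in \ref{E5} are bounded by a polynomial in $s$. The
curve is therefore admissible.

Theorem~\ref{thm:curve} and \eqref{eq:curve} now give
$\|\beta_j(t)\|\asymp s(t)^{L/2}\asymp(\log t)^{L/2}$. The direction of
$\beta_j(t)$ differs by $o(1)$ from $u_j(s(t)\omega)$. One coordinate of the
latter is a nonzero multiple of $\cos(s(t)+2\pi j/5)$, so it has no limit. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}

The upper bound follows from Theorem~\ref{thm:upper}, because
$\Delta(0)\le M\|\beta_0-z\|^2/2$ throughout the class. For the lower bound, take
$\cL,z,r$ from the preceding proof and fix $\beta_0\in U$. We modify the loss
where it is small, so that the trajectory has to travel back toward $z$.

\medskip\noindent\textbf{The modified loss.}
For $a,b\ge0$, let
\[
H(a,b)=\inf_{u\ge b,\ u>0}\Big(u+\frac{a^2}{4u}\Big)=
\begin{cases}a,&a\ge2b,\\ b+a^2/(4b),&a<2b.\end{cases}
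\]
This function is convex and nondecreasing in each argument, and
$\max\{a,b\}\le H\le a+b$. For $0<\varepsilon\le1$, put
$Q=\varepsilon\|\cdot-z\|^2$ and $\cL_\varepsilon=H(\cL,Q)$. Then
$\cL_\varepsilon$ is convex and has minimum zero at $z$. Away from $z$,
\[
\nabla\cL_\varepsilon=\chi\nabla\cL+(1-\chi^2)\nabla Q,\qquad
\chi=\min\{1,\cL/(2Q)\}.
\]
Since $\cL\ge0$ has a Lipschitz gradient, $\|\nabla\cL\|^2\le C\cL$. On
$\{\chi<1\}$ we therefore have $\|\nabla\cL\|+\|\nabla Q\|\le C\sqrt Q$ and
$\|\nabla\chi\|\le C/\sqrt Q$. The gradient of $\cL_\varepsilon$ extends
continuously by zero at $z$. It follows that this gradient is $M$-Lipschitz, with
$M$ independent of $\varepsilon$.

We have $\cL_\varepsilon\ge\cL$ everywhere, and
$\cL_\varepsilon(\beta_0)=\cL(\beta_0)$ for small $\varepsilon$. Hence
$\cL_\varepsilon\in\mathcal F(\beta_0,z,r,M)$.

\medskip\noindent\textbf{The gap at time $T$.}
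For a small constant $\delta>0$ and large $T$, set
\[
\varepsilon=\frac{\delta}{T(\log T)^{L-1}}.
\]
The constants below do not depend on $\delta$, provided that $T$ is large enough
in terms of $\delta$. The flows of $\cL_\varepsilon$ and $\cL$ agree until the
first time $t_1$ at which $\cL=2Q$. This time is finite, because along the
original flow $\cL\to0$ and $\|\beta\|\to\infty$. With $s=s(t_1)$,
Theorem~\ref{thm:curve} gives
\[
A^{-1}e^{-As}\le2\varepsilon\|\beta(t_1)-z\|^2\le e^{-As}.
\]
As $T\to\infty$, this forces $s\to\infty$. Then
$\|\beta(t_1)-z\|^2\asymp s^L$, and hence $s\asymp\log T$. Thus
\[
\alpha_1(t_1)^2\ge c\log T,\qquad
\cL_\varepsilon(\beta(t_1))\le C\varepsilon(\log T)^L=C\delta\,\frac{\log T}{T}.
\]
Apply \eqref{eq:energy} to the flow of $\cL_\varepsilon$. For sufficiently small
$\delta$,
\[
|\alpha_1(t_1+T)-\alpha_1(t_1)|^2\le C\delta\log T\le\alpha_1(t_1)^2/4.
\]
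Therefore $\|\beta(t_1+T)-z\|^2\ge c(\log T)^L$. Since the loss does not
increase,
\[
\cL_\varepsilon(\beta(T))\ge\cL_\varepsilon(\beta(t_1+T))
\ge\varepsilon\|\beta(t_1+T)-z\|^2\ge c\delta\,\frac{\log T}{T}.
\]
This is the required lower bound. \qed

\end{document}
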